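# Deciding Whether the Walk from 2-Norm SVM Reaches the 1-Norm SVM Is TOWER-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

*The re-weighting algorithm approaches the 1-norm SVM through a series of 2-norm SVM problems with rescaled features. It can stop short of the optimum, and it has been suggested that no hard limit on its convergence may exist. We determine how difficult its behavior is to predict, for the hinge loss without bias, rational data, and exact arithmetic. First, a hard limit does exist. On every training set, the objective comes close to the best value attainable with the features that have not vanished, after a number of iterations bounded by an explicit tower of exponentials. Hence it is decidable whether the algorithm converges to the 1-norm SVM optimum. Second, this decision problem is complete for the class TOWER, so no procedure solves it in time bounded by a tower of fixed height. Even among runs that do converge to an optimum, it is TOWER-hard to tell how the limit classifier labels a given test point. The reason is that coordinates near zero can carry out exact arithmetic, including exponentiation and integer division. The hard training sets are artificial, and the two outcomes differ by exponentially small amounts.*

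## 1 Introduction

Regularization with the 1-norm is a standard way to learn a linear classifier when most features are irrelevant. Given examples $(x_k,y_k)\in\mathbb{Q}^d\times\{-1,1\}$, $k=1,\dots,m$, and a rational $C>0$, the 1-norm support vector machine (SVM) [22] minimizes

$$F(u)=\|u\|_1+\underbrace{C\sum_{k=1}^m(1-z_k\cdot u)_+}_{E(u)},\qquad z_k=y_kx_k. \tag{1}$$

Here $(s)_+=\max(0,s)$. We use no bias term.

The *re-weighting algorithm* (RW) attacks (1) with an ordinary 2-norm SVM solver, and rescales the features between calls. Kujala, Aho, and Elomaa [13] showed that RW decreases $F$, and found that a few iterations often give good classifiers. They left the convergence rate open. Because progress is slow on coordinates near zero, they suspected that hard limits on the rate might not exist. A coordinate can also become exactly zero, after which it never returns.

Two questions follow. Is there a number of iterations, computable from the size of the input, after which the outcome is settled? And can we find out the outcome faster than by waiting for it?

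Our contribution is an answer to both, for the unmodified algorithm in exact arithmetic. The answer to the first question is yes. We give an explicit bound that holds for every rational training set, with no assumption of general position (Theorem 1).

The answer to the second question is essentially no. Deciding whether RW converges to the optimum is TOWER-complete (Theorem 3). This says more than that some runs are long, since a long run may have an obvious end. It excludes every method of prediction that takes elementary time. For comparison, (1) itself is a linear program, and predicting where the simplex method ends with Dantzig's rule is PSPACE-complete [8].

Section 2 gives the background. Section 3 presents the algorithm, the intuition, and the theorems. Section 4 shows how to compute with RW. Section 5 relates the results to earlier work, and Section 6 concludes. The upper bound is proved in the appendix.

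## 2 Theoretical Background

Re-weighting rests on the inequality $|u_i|\le u_i^2/(2\eta)+\eta/2$, which is tight for $\eta=|u_i|$. Schemes of this kind appear in uniform approximation [15], sparse recovery [10], and regression [9, 11].

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. A function is *elementary* if it is computable in time bounded by a tower of exponentials of fixed height in the input length. The class TOWER consists of the problems decidable in time $\mathrm{tow}(e(n))$ for some elementary $e$. Completeness is defined with elementary many-one reductions. No TOWER-hard problem is decidable in elementary time [19].

We need one result from recursion theory.

**Fact (Mazzanti [17], Marchenkov [16]).** *Every elementary function on the natural numbers is given by a term built from its variables, the constant 1, and the operations $x+y$, $(x-y)_+$, $xy$, $\lfloor x/y\rfloor$, and $2^x$, where $\lfloor x/0\rfloor=0$.*

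## 3 The Re-Weighting Algorithm

RW starts from $u^0=(1,\dots,1)$. In step $t$ it multiplies feature $i$ by $\sqrt{|u_i^{t-1}|}$, trains a 2-norm SVM, and expresses the result in the original features. Thus

$$u^t=\arg\min_u\ \frac12\sum_i\frac{u_i^2}{|u_i^{t-1}|}+E(u), \tag{2}$$

where $u_i$ is forced to zero if $u_i^{t-1}=0$. The minimizer is unique and is characterized by

$$u_i^t=|u_i^{t-1}|\,g_i^t\ \text{ for all }i,\qquad\text{for some }g^t\in-\partial E(u^t). \tag{3}$$

We call $g_i^t$ the *rate* of coordinate $i$.

### 3.1 Intuition

By (3), the logarithm of a coordinate is a running sum of logarithms of rates. A coordinate near zero hardly influences any hinge, but the hinges still set its rate. So it can serve as a counter.

If a coordinate has size $R^{-h}$ and rate $R$, it becomes visible after $h$ steps. It can then switch on a hinge, which changes the rates of all smaller coordinates. In this way a stored number becomes a length of time, and a length of time becomes a stored number.

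Rates can also be tiny. A rate proportional to the coordinate itself doubles the counter in every step. The rates $R^{-1},R^{-2},\dots$ add up to a triangular number. Comparing such a counter with another one gives a rounded square root, and hence division.

This does not make RW a universal computer. The hinge loss is polyhedral, and we will see that the rates can change substantially only a bounded number of times. So RW can execute a bounded number of arithmetic operations, although on enormous numbers.

### 3.2 Theory

Let $S_t$ be the support of $u^t$. These sets can only shrink. Let $F^\star(S)$ be the minimum of $F$ over vectors supported in $S$, and let $F^\star$ be the unrestricted minimum.

#### 3.2.1 A Hard Limit

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. For every rational training set and rational $C>0$, the iterates of RW converge and $F(u^t)$ is non-increasing. If $L\ge2$ is any integer at least as large as the bit length of the input, then*

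$$F(u^t)\le F^\star(S_t)+2^{-L}\qquad\text{for all }t\ge\mathrm{tow}\big(2^{L^\kappa}\big).$$

The proof is in Appendix A. Let REACH be the following problem: given a rational training set and $C$, does $F(u^t)$ converge to $F^\star$?

**Corollary 2.** *For rational input, RW converges to an optimum if no coordinate ever vanishes. Moreover, REACH is in TOWER.*

*Proof.* The supports stabilize at some set $S_\infty$. Letting $L\to\infty$ in Theorem 1 gives $\lim F(u^t)=F^\star(S_\infty)$, which proves the first claim.

The numbers $F^\star(S)$ are values of linear programs. So we can choose $L$, polynomial in the input length, such that distinct values differ by more than $2^{-L}$. For $T=\mathrm{tow}(2^{L^\kappa})$,

$$F^\star(S_T)\le F^\star(S_\infty)\le F(u^T)\le F^\star(S_T)+2^{-L},$$

and hence $F^\star(S_\infty)=F^\star(S_T)$. We run $T$ steps exactly and compare $F^\star(S_T)$ with $F^\star$. The bit lengths grow at most doubly exponentially in the number of steps (Appendix A.2, Step 4), so this takes time $\mathrm{tow}(2^{L^{O(1)}})$. □

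#### 3.2.2 There Is No Shortcut

**Theorem 3.** *(a) REACH is TOWER-complete.*

*(b) Given a rational training set, $C$, and a test point $x$, it is TOWER-hard to decide the sign of $\lim_t u^t\cdot x$. This holds even if it is promised that no coordinate ever vanishes, so that the limit is a 1-norm SVM optimum, and that $\lim_t u^t\cdot x\ne0$.*

In particular, no elementary function of $L$ can replace the tower in Theorem 1. Otherwise the proof of Corollary 2 would decide REACH in elementary time.

## 4 Computing with Re-Weighting

This section proves Theorem 3. We first fix a small instruction set. Then we build a training set on which the $j$th stage of the run lasts exactly as many steps as the value of the $j$th instruction.

### 4.1 Programs

Write $\mathrm{tri}(s)=s(s+1)/2$. A *program* defines natural numbers $\tau_1,\dots,\tau_n$. Each $\tau_j$ is given by one of the following instructions, where $i<k<j$.

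- **Constant:** $\tau_j=0$ or $\tau_j=1$.
- **Sum or difference:** $\tau_j=\tau_i\pm\tau_k$, provided that the result is non-negative.
- **Power:** $\tau_j=2^{\tau_k}-1$.
- **Triangle:** $\tau_j=\mathrm{tri}(\tau_k)$.
- **Root:** $\tau_j=\tau_i+\tau_k-q-1$, provided that the natural number $q$ satisfies $\mathrm{tri}(q)+5\le\tau_i\le\mathrm{tri}(q+1)-5$ and $q<\tau_k$.

The number $q$ is determined by $\tau_i$ and is not part of the instruction. We consider only programs in which all the provisos hold.

**Lemma 4.** *For every language in TOWER there is an elementary map from words to programs such that $\tau_n=0$ if the word is in the language, and $\tau_n=1$ otherwise.*

*Proof.* We first implement each operation of the Fact with a bounded number of instructions. Adding a fresh zero copies a value, so operands can be put in any order. Addition and $2^x$ are immediate, and

$$xy=\mathrm{tri}(x+y)-\mathrm{tri}(x)-\mathrm{tri}(y).$$

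For division by $y\ge1$, put $\Lambda=\mathrm{tri}(x)+5$, $P=2\Lambda y$, and $X=\mathrm{tri}(P)+\Lambda(2x+1)$. Let $s=\lfloor x/y\rfloor$. Since $\mathrm{tri}(P+s)=\mathrm{tri}(P)+Ps+\mathrm{tri}(s)$, we have

$$X-\mathrm{tri}(P+s)\ge\Lambda-\mathrm{tri}(x)=5,\qquad \mathrm{tri}(P+s+1)-X\ge\Lambda\ge5.$$

So Root applies to two copies of $X$, with $q=P+s$. From its result $2X-q-1$ we recover $s$ by subtraction.

The indicator of $x\ge y$ is $\chi=\lfloor(2x+2)/(x+y+2)\rfloor$. It gives $(x-y)_+=\chi x-\chi y$, and it lets us test for a zero divisor and replace it by 1 before dividing.

Now let a machine decide the language in time $\mathrm{tow}(e(l))$ on words of length $l$. Define $f(w,t)=0$ if it accepts the word with binary code $w$ within $t$ steps, and $f(w,t)=1$ otherwise. This function is elementary, so it is given by a fixed term. The program builds $w$ with $O(l)$ additions and builds $t=\mathrm{tow}(e(l))$ with $O(e(l))$ instructions. It then evaluates the term. □

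### 4.2 Other Errors and Starting Points

It is convenient to allow a more general error $G$, which is a rational affine function plus a sum of positive parts of rational affine functions. Absolute values are allowed, since $|s|=(s)_++(-s)_+$. The *run of $G$ from $u^\circ$* is defined by (2), with $G$ in place of $E$ and $u^\circ$ in place of $u^0$.

**Lemma 5.** *From $G$ and a rational $u^\circ$ we can construct, in polynomial time, an instance of (1) with two extra features such that the following holds. If the run of $G$ from $u^\circ$ stays in the box $\|u\|_\infty\le1$, then the iterates $1,2,\dots$ of RW reproduce this run in the original features, beginning with $u^\circ$. The extra coordinates never vanish and are constant from the second iterate on. With these constant values, $E$ equals $G$ plus a constant on the box.*

*Proof.* Add a constant to the affine part of $G$ so that it is positive on the box, and replace it by its positive part.

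Take a rational $\xi\in\partial G(u^\circ)$. Put $v=-u^\circ-\xi$, and choose an integer $\Lambda\ge4$ with $\Lambda^2>\|v\|_1$. Introduce a variable $h$ and the terms

$$\big(\Lambda(4\Lambda-h)+v\cdot u\big)_++\Lambda\,(8\Lambda-h)_+ .$$

At $(u,h)=(u^\circ,2\Lambda)$ both terms are positive, so $(-\xi-v,2\Lambda)=(u^\circ,2\Lambda)$ is a negative subgradient. By (3), this point is the first iterate from the all-ones vector. At $h=8\Lambda$ the first term is inactive throughout the box, and the second permits any rate in $[0,\Lambda]$ for $h$. Therefore $h$ moves to $8\Lambda$ in step 2 and stays there, while $u$ follows the run of $G$.

The error is now $\sum_{k=1}^K(\beta_k-\zeta_k\cdot\bar u)_+$, where $\bar u=(u,h)$. Let $C=1+\max_k|\beta_k|$. Introduce a last variable $o$ and the examples $z_k=(\zeta_k/C,\,1-\beta_k/C)$. At $o=1$ they give exactly this error, and they contribute a number in $[0,2KC]$ to the rate of $o$.

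Add $2K$ copies of the example $(0,-1)$, which contribute $-2KC$. Add also $2K+1$ copies of $(0,1)$, which at $o=1$ can contribute any number in $[0,(2K+1)C]$. The total can always be made 1, so $o=1$ in every step. □

### 4.3 The Construction

Fix a program, and let $R$ be a sufficiently large constant that is a perfect square. In this section the constants in $O(\cdot)$ are absolute. Put

$$\sigma_j=R^{-10j},\qquad\theta_j=\sqrt R\,\sigma_j .$$

Instruction $j$ gets a *block* of at most four variables, one of which is the *register* $r_j$. The register has *level* $h$ if $r_j=\sigma_jR^{-h}(1+O(1/R))$. Block $n+1$ is reserved for the output.

The intended *schedule* divides the steps into consecutive *stages* of lengths $\tau_1,\dots,\tau_n,\infty$. A stage may be empty. Each variable $v$ has a *drive* $D_v(j)\in[0,2R]$ for each stage $j$. The error is

$$G=-\sum_vD_v(1)\,v+\sum_{j=1}^n(\ell_j)_++R\sum_{j=1}^n(r_j-2\theta_j)_++\text{local terms}, \tag{4}$$

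$$\ell_j=\sum_v\big(D_v(j)-D_v(j+1)\big)v-\frac R2\theta_j .$$

We call $\ell_j$ a *switch* and the term $R(r_j-2\theta_j)_+$ a *cap*. Suppose that $\ell_1,\dots,\ell_{j-1}$ are positive and the other switches are negative. Then the first two sums in (4) contribute exactly $D_v(j)$ to the rate of $v$.

**Cells.** Some blocks contain a *cell*. It has variables $p,a,b$ and the local term

$$2\,|A-p-a/R-b|+a/R+b,$$

where $A$ is chosen so that the absolute value vanishes at the start. The drive of $p$ is always 0.

Let $D_a$ and $D_b$ denote the contributions to the rates of $a$ and $b$ from all other terms. If the absolute value stays zero, condition (3) for positive variables reads

$$p'=(1+\mu)p,\qquad a'=(D_a+\mu/R)a,\qquad b'=(D_b+\mu)b, \tag{5}$$

where primes denote the new values and $|1+\mu|\le2$. The absolute value does stay zero exactly when

$$\mu\,(p+a/R^2+b)=(1-D_a)\,a/R+(1-D_b)\,b. \tag{6}$$

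In particular, nothing moves when $D_a=D_b=1$.

**Blocks.** By default, $r_j$ starts at $\sigma_j$. Its drive is 1 before stage $j$, $R$ in stage $j$, and $R/2$ afterwards. The default drive of $a$, and of a variable $b$ other than the register, is 1. The instructions change these defaults as follows.

- **Constant.** The register starts at $\sigma_jR^{-\tau_j}$.
- **Sum or difference.** The register has drive $1/R$ in stage $i$. In stage $k$ it has drive $1/R$ for a sum and $R$ for a difference.
- **Power.** There is a cell without $a$. It has $b=r_j$, and $p$ starts at $(R-1)\sigma_j$. In stage $k$ the drive of $b$ is 0.
- **Triangle.** There is a cell with $b=r_j$. At the start $p=R^4b$ and $a=pR/(R-1)$. In stage $k$ the drives of $a$ and $b$ are $1/R$ and 0.
- **Root.** There is a cell that does not include the register. At the start $b=R^3\sigma_j$, $p=R^4b$, and $a=pR/(R-1)$. From stage $k$ on, the drives of $a$ and $b$ are $1/R$ and 0. The register has drive $1/R$ in stage $i$. In all stages after $k$, its default drive is increased by $1-1/R$. One more local term, the *comparator*, is added:
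$$\big((1-1/R)\,r_j-R^{-3}b\big)_+ .$$

The construction takes time polynomial in $n$ and does not require evaluating the program.

### 4.4 The Run

We begin with the cells of Triangle and Root.

**Lemma 6.** *Let a cell start with $a/p=R/(R-1)$ and $b/p=R^{-4}$. Suppose that in steps $s=1,2,\dots$ it has $D_a=1/R$ and $D_b=\epsilon_s\in[0,R^{-3}]$. Then step $s$ multiplies $b$ by $\mu_s+\epsilon_s$, where $\mu_s=R^{-s}(1+O(R^{-s}))$.*

*Proof.* By (5), each step divides $a/p$ by exactly $R$. So before step $s$ we have $a/p=R^{2-s}/(R-1)$, and (6) gives

$$\mu_s=\frac{R^{-s}+(1-\epsilon_s)\,b/p}{1+R^{-s}/(R-1)+b/p}.$$

It suffices to show that $b/p\le R^{-2s}$ before step $s$. This follows by induction. The ratio starts at $R^{-4}$, and step $s$ multiplies it by at most $\mu_s+R^{-3}$. That factor is at most $2/R$ for $s=1$, at most $2R^{-2}$ for $s=2$, and at most $R^{-2}$ afterwards. □

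**Proposition 7.** *Suppose that the output block has at most two variables and enters $G$ only through its drives and its own local terms. Suppose also that these variables stay in $[0,2\sigma_{n+1}]$ when driven according to the schedule. Then the run of $G$ follows the schedule: after each step of stage $j$, exactly the switches $\ell_1,\dots,\ell_{j-1}$ are positive and the others are negative. Every variable of a block $i\le n$ stays in $(0,R^8\sigma_i]$.*

*Proof.* We let each block evolve on its own, with the drives prescribed by the schedule. We then check that the switches supply these very drives. By (3), the resulting sequence is the run.

**Step 1: loading.** We claim that $r_j$ has a non-negative level before stage $j$, and level $\tau_j$ when stage $j$ begins. The cap is inactive during this time. For constants, sums, and differences the claim is immediate.

For Power, $A=R\sigma_j$. In stage $k$, equation (6) gives $\mu=b/A$, so $b'/A=(b/A)^2$. After $\tau_k$ steps $b/A=R^{-2^{\tau_k}}$, which is level $2^{\tau_k}-1$.

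For Triangle, Lemma 6 shows that stage $k$ multiplies $b$ by

$$\prod_{s\le\tau_k}R^{-s}\big(1+O(R^{-s})\big)=R^{-\mathrm{tri}(\tau_k)}\big(1+O(1/R)\big).$$

For Root, let $\zeta\in[0,1]$ be the multiplier of the comparator. It lowers the rate of $r_j$ by $(1-1/R)\zeta$ and raises that of $b$ by $R^{-3}\zeta$. Before stage $k$ we have $r_j\le\sigma_j=R^{-3}b$, so $\zeta=0$. Thus $r_j=\sigma_jR^{-\tau_i}$ when stage $k$ begins. Number the steps from that moment by $s$.

- For $s\le q$, take $\zeta=0$. By Lemma 6, the new value of $R^{-3}b$ is at least $\frac12\sigma_jR^{-\mathrm{tri}(s)}\ge\frac12R^5r_j$. So the argument of the comparator is indeed negative.
- For $s=q+1$, the choice $\zeta=0$ would give $R^{-3}b'\le2R^{-5}r_j$ and a positive argument. The choice $\zeta=1/R$ would give $R^{-3}b'\ge R^{-4}\cdot\frac12R^5r_j$ and a negative argument. By continuity some $\zeta\in(0,1/R)$ makes the argument zero. This step multiplies $r_j$ by $1-O(1/R)$.
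- For $s>q+1$, take $\zeta=1$. The proviso implies $q\ge9$, so $b$ is multiplied by at most $R^{-2}$. The register is multiplied by $1/R$ in stage $k$, and by at least 1 in later stages. Hence the argument stays positive for ever.

So stage $k$ raises the level by $\tau_k-q-1$, as required. After stage $k$ the comparator exactly cancels the increase in the drive of $r_j$.

**Step 2: reading.** In stage $j$, a register outside a cell is multiplied by $R$ in every step.

Consider a register inside a cell. The variable $a$, if present, never increases, and $r_j\le2\theta_j$. Hence $p\ge R\sigma_j/2$. By (6) we have $-2r_j/\sigma_j\le\mu\le0$ in stage $j$. A step from level $h\ge1$ therefore multiplies $r_j$ by $R(1+O(R^{-h-1}))$, and these errors are summable.

In both cases the level falls by one per step, and it is 0 when stage $j$ ends.

In the next step we set $r_j'=2\theta_j$, which requires a rate in $[1,4\sqrt R]$. In a cell, this determines $\mu=-(r_j'-r_j)/(p+a/R^2)=O(R^{-1/2})$. The terms other than the cap supply $R/2+O(R^{-1/2})$, and the cap can subtract any number in $[0,R]$. So (3) holds. For the same reason, $r_j$ stays at $2\theta_j$ with rate 1 from then on.

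**Step 3: the switches.** The preceding steps show that all variables of block $i\le n$ are positive and at most $R^8\sigma_i$.

The switch $\ell_i$ contains no variable from an earlier block. From block $i$ it contains only $r_i$, with coefficient $R/2$. The later blocks contribute $O(R^9\sigma_{i+1})$. Thus

$$\Big|\ell_i-\frac R2(r_i-\theta_i)\Big|<\sigma_i. \tag{7}$$

After a step of stage $j$ we have $r_i=2\theta_i$ for $i<j$, and $r_i\le2\sigma_i$ for $i\ge j$. By (7), the switches have the required signs. □

### 4.5 Proof of Theorem 3

Take a program from Lemma 4, so that $\tau_n\in\{0,1\}$. Write $\sigma=\sigma_{n+1}$. We add an output block and apply Lemma 5. This is allowed because all variables stay in $[0,1]$.

**Part (a).** The output block has one variable $f$, which starts at $\sigma$. Its drive is 1 before stage $n$, 0 in stage $n$, and 2 in stage $n+1$. Its local term is $2(f-2\sigma)_+$.

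If $\tau_n=0$, then stage $n$ is empty, and $f$ moves to $2\sigma$ and stays there. No coordinate ever vanishes, so RW converges to an optimum by Corollary 2.

If $\tau_n=1$, then $f$ becomes zero for ever. Take any iterate of stage $n+1$ and raise $f$ to $\sigma$. By (7), all switches remain positive. So the 1-norm grows by $\sigma$ and the error falls by $2\sigma$. Hence $F(u^t)\ge F^\star+\sigma$ for all large $t$.

This proves hardness. Membership is Corollary 2.

**Part (b).** The output block has two variables and no local terms. The variable $f$ starts at $2\sigma$, and has drive $1/4$ in stage $n$ and 1 otherwise. The variable $f'$ starts at $\sigma$ and always has drive 1. No coordinate ever vanishes.

Let $x$ be the test point with $u\cdot x=f-f'$. The limit of $u^t\cdot x$ is $\sigma$ if $\tau_n=0$, and $-\sigma/2$ if $\tau_n=1$. □

## 5 Related Work and Discussion

### 5.1 Related Methods

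Earlier global guarantees concern modified algorithms. Beck [3] gives a sublinear rate for smoothed weights. Daubechies et al. [5] and Kümmerle et al. [14] analyze adaptive smoothing under a null space property. Ene and Vladu [7] obtain polynomial bounds for a thresholded update.

Closest to our setting, Straszak and Vishnoi [20] study re-weighting under equality constraints. They prove convergence for a damped update. They also exhibit a start from which the plain update loses a coordinate and misses the optimum. Corollary 2 shows that for the SVM with rational data this is the only way to fail. Theorem 3 shows how hard such a failure is to foresee.

Hardness of predicting an algorithm has been studied for the simplex method by Adler et al. [1] and by Fearnley and Savani [8]. Those results give PSPACE-completeness. We do not know of an earlier TOWER-completeness result for the outcome of a convex optimization method.

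Several of our tools have precedents. Katz [12] showed that Weiszfeld's re-weighting method can converge quadratically to a data point, which is the effect behind Power. Du et al. [6] chain delays to slow down gradient descent. Asarin et al. [2] compute with piecewise constant rates. Bertoni et al. [4] demonstrate the power of short programs with multiplication and integer division. In the appendix we use conformal decompositions into elementary vectors [18]. Lemma 8 there is modeled on a bound of Tseng and Luo [21], which controls the length of an affine scaling step by the decrease of the objective.

### 5.2 Discussion on Scope

The results are about exact arithmetic. In floating point, the small coordinates of Section 4 would underflow. The construction also depends on exact coincidences in the data, and its two outcomes are separated only by $2^{-O(n)}$. It therefore does not conflict with the good empirical behavior reported in [13], and it says nothing about the modified algorithms above.

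We have not treated the squared hinge loss or an unregularized bias. We also do not claim that the height of the tower in Theorem 1 is the smallest possible.

## 6 Conclusion

For the hinge loss with rational data, the re-weighting algorithm has a hard limit on its convergence, and it misses the optimum only by losing a coordinate. The limit is a tower of exponentials. No elementary bound can replace it, and no elementary-time method can tell whether the optimum will be reached, because that question is TOWER-complete. The cause is the one suspected in [13], the coordinates near zero, which turn out to be capable of exact arithmetic.

## A Proofs

This appendix proves Theorem 1. Its notation is independent of Section 4. We write $\alpha\lesssim\beta$, or $\alpha=O_L(\beta)$, if $|\alpha|\le2^{L^{O(1)}}\beta$.

### A.1 A Bound on the Step Length

Add a coordinate with index 0. For $w=(w_0,u)$ define

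$$\phi(w)=-C\sum_k(w_0-z_k\cdot u)_+ .$$

This function is concave and positively homogeneous. Its superdifferential $\partial\phi(w')$ consists of the vectors $g$ that satisfy $g\cdot w\ge\phi(w)$ for all $w$, with equality at $w'$.

Put $w^t=(1,u^t)$. The vector in (3) has the form $C\sum_k\alpha_kz_k$, with hinge multipliers $\alpha_k\in[0,1]$. Setting $g_0^t=-C\sum_k\alpha_k$ extends it to $g^t\in\partial\phi(w^t)$. All entries of $g^t$ are $O_L(1)$. Let $Q_0\lesssim1$ be a common denominator of $C$ and the entries of all $Cz_k$.

The hyperplanes $w_i=0$ and $w_0=z_k\cdot u$ divide the space into pointed cones. Call the primitive integer generators of their extreme rays *elementary vectors*. By Cramer's rule, these have 1-norm at most some $B\lesssim1$.

Every $w$ is a positive combination of at most $d+1$ elementary vectors $c$ from the smallest closed cone containing $w$. We call this its *decomposition*. No coordinate cancels in this sum, and $\phi$ is additive over it. If $g\in\partial\phi(w)$, then $g\cdot c=\phi(c)$ for every summand, because the non-negative numbers $g\cdot c-\phi(c)$ have weighted sum zero.

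**Lemma 8.** *Let $Q\lesssim1$ be a multiple of $Q_0$, and let $Qf$ be an integer vector. Let $g\in\partial\phi(w')$, $\Delta=w'-w$, and $N\subseteq\{1,\dots,d\}$. Suppose that $\Delta_i=\eta_i(g_i-f_i)$ with $\eta_i\ge0$ for $i\in N$. Suppose also that each $i\notin N$ has $\Delta_i=0$ or $|g_i-f_i|\le\delta$. Then*

$$\|\Delta_N\|_1\lesssim\underbrace{\sum_{i\in N}\eta_i(g_i-f_i)^2}_{X}+\underbrace{g\cdot w-\phi(w)}_{Y}+\ \delta\sum_{i\in N}\eta_i .$$

*Proof.* Let $\pi(c)=\max\{g'\cdot c:g'\in\partial\phi(w')\}$. This is a sum of linear terms and of terms $C(z_k\cdot c_{1:d}-c_0)_+$. So it is linear on each cone, and it is a multiple of $1/Q_0$ at integer vectors. By concavity, $\pi(\Delta)\le\phi(w')-\phi(w)$.

Decompose $\Delta=\sum_c\beta_cc$, and define

$$e_c=\big(\pi(c)-g\cdot c\big)+\sum_{i\in N}|c_i|\,|g_i-f_i|.$$

Both parts are non-negative. For $i\in N$, a non-zero $c_i$ has the sign of $g_i-f_i$. This has two consequences. First,

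$$\sum_c\beta_ce_c=\pi(\Delta)-g\cdot\Delta+X\le Y+X.$$

Second, $e_c$ is within $B\delta$ of $\pi(c)-f\cdot c$, which is a multiple of $1/Q$. Hence $e_c\le B\delta$ or $e_c\ge1/(2Q)$.

If $i\in N$ is in the support of a summand of the first kind, then $|\Delta_i|\le B\delta\eta_i$. The summands of the second kind have total 1-norm at most $2QB(X+Y)$. □

### A.2 Proof of Theorem 1

We show that the rates settle, one coordinate at a time, near fractions with bounded denominators. We repeatedly use the following *splitting*. If non-negative numbers indexed by an interval have sum at most $K$, then the interval splits into at most $2K/\omega+1$ intervals, each of which is a single point or has sum at most $\omega$.

**Step 1: the path has finite length.** Let $\Delta^t=u^t-u^{t-1}$. Apply Lemma 8 to $w=w^{t-1}$ and $w'=w^t$. Take $N=\{1,\dots,d\}$, $\eta_i=|u_i^{t-1}|$, $f_i=\operatorname{sign}u_i^{t-1}$, and $\delta=0$. Then

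$$Y=E(u^{t-1})-E(u^t)-X-f\cdot\Delta^t .$$

The inequality $|g_i|\le(g_i^2+1)/2$ gives $\|u^t\|_1-\|u^{t-1}\|_1\le X/2+f\cdot\Delta^t$. Therefore $F(u^{t-1})-F(u^t)\ge X/2+Y\ge0$, and

$$\|\Delta^t\|_1\lesssim F(u^{t-1})-F(u^t). \tag{8}$$

Since $F(u^0)\lesssim1$, the step lengths have sum $O_L(1)$, and the iterates converge.

Because the rates are bounded, (3) also gives

$$\sum_{i\ge1}|u_i^t|\,\big||g_i^t|-1\big|\lesssim\|\Delta^t\|_1. \tag{9}$$

Combining this with $g^t\cdot w^t=-E(u^t)$, we obtain

$$-g_0^t=F(u^t)+O_L(\|\Delta^t\|_1). \tag{10}$$

**Step 2: good times and frozen intervals.** Call a time $t$ *good* if $\|\Delta^t\|_1\le\varepsilon$ and $|g_i^t|\le1+\varepsilon$ for all $i\in S_t$. Let $u^\star$ attain $F^\star(S_t)$, so that $\|u^\star\|_1\le F(0)\lesssim1$. At a good time, (10) gives

$$F(u^\star)\ge\|u^\star\|_1-g^t\cdot(1,u^\star)\ge-g_0^t-\varepsilon\|u^\star\|_1\ge F(u^t)-O_L(\varepsilon).$$

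Fix $\varepsilon\le1$, with $1/\varepsilon\lesssim1$, so that the last error is at most $2^{-L}$. The inequality of the theorem then holds at a good time. It holds at all later times too, because $F(u^t)$ does not increase and $F^\star(S_t)$ does not decrease. It remains to bound the first good time.

Let $0\in S\subseteq\{0,\dots,d\}$. Call an interval $I$ of times *$S$-frozen* if $\|\Delta^t\|_1\le\varepsilon$ on $I$ and there are numbers $f_i$, $i\in S$, with these properties:

- they have a common denominator $Q\le Q_0B^{|S|}$ that is a multiple of $Q_0$;
- $|f_i|\le1$ for $i\ne0$;
- $\sum_{t\in I}\delta_t\le\varepsilon$, where $\delta_t=\max_{i\in S}|g_i^t-f_i|$.

Below, $\omega$ is a sufficiently small number with $1/\omega\lesssim1$. It is chosen last. The conditions on it involve only $\varepsilon$ and constants that do not depend on $\omega$. These constants are the same for all $S$, because $Q\le Q_0B^{d+1}\lesssim1$.

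We can freeze coordinate 0 as follows. The decomposition of $w^t$ has a summand $\alpha c$ with $\alpha c_0\ge1/(d+1)$, so $1/\alpha\lesssim1$. We have $\phi(c)=g_0^tc_0+\sum_{i\ge1}|c_i||g_i^t|$. By (9), therefore,

$$g_0^t=\frac{\phi(c)-\sum_{i\ge1}|c_i|}{c_0}+O_L(\|\Delta^t\|_1).$$

The fraction has denominator $Q_0c_0\le Q_0B$. Consider an interval on which the decreases of $F$ have sum at most $\omega$. By (8) and (10), the fractions for its different times differ by $O_L(\omega)$, so they are equal. By (8) again, the interval is $\{0\}$-frozen.

Splitting thus divides any finite interval of times into $O_L(1)$ single points and $\{0\}$-frozen intervals.

**Step 3: freezing one more coordinate.** Let $\mathrm{size}(u)$ be the bit length of $u$. Call an interval that starts at $t_0$ *short* if its length is $O_L(\mathrm{size}(u^{t_0}))$. Single points are short.

*Claim. A finite $S$-frozen interval $I$ without good times splits into $O_L(1)$ intervals, each of which is short or is $(S\cup\{i\})$-frozen for some $i\notin S$.*

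Let $N$ be the complement of $S$. Since no time is good, at each $t\in I$ some $i\in N$ has $u_i^t\ne0$ and $|g_i^t|>1$. In particular, $M_t=\|u_N^t\|_1$ is positive.

Let $\hat w^t$ be the sum of those summands in the decomposition of $w^t$ that are non-zero on $N$. Then $\hat w_N^t=u_N^t$, $\|\hat w^t\|_1\le BM_t$, and $g^t\in\partial\phi(\hat w^t)$. Define

$$\psi(w)=\phi(w)-f_S\cdot w_S,\qquad\lambda_t=\psi(\hat w^t)/M_t=O_L(1).$$

Suppose that $t-1$ and $t$ are in $I$. Write $g=g^t$ and $s_i=\operatorname{sign}u_i^{t-1}$. Let $\langle\cdot\rangle$ be the average over $i\in N$ with weights $|u_i^{t-1}|/M_{t-1}$. Put

$$a=\langle|g|\rangle=\frac{M_t}{M_{t-1}},\quad b=\langle sg\rangle,\quad V=\big\langle(|g|-a)^2\big\rangle,\quad e=\frac{g\cdot\hat w^{t-1}-\phi(\hat w^{t-1})}{M_{t-1}}.$$

Here $e\ge0$ and $b\le a$. Expanding $g\cdot\hat w^{t-1}$ and $g\cdot\hat w^t$ gives

$$b=\lambda_{t-1}+e+O_L(\delta_t),\qquad\lambda_t=a+V/a+O_L(\delta_t).$$

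So the non-negative numbers $h_t=e+(a-b)+V/a+\delta_t$ satisfy $h_t=\lambda_t-\lambda_{t-1}+O_L(\delta_t)$. Their sum over $I$ is therefore $O_L(1)$. Moreover, $\lambda_t-a$ and $\lambda_{t-1}-a$ are both $O_L(h_t)$.

Choose a summand $\alpha c$ of $\hat w^t$ with $\alpha\|c_N\|_1\ge M_t/(d+1)$, and let $\rho_t=\psi(c)/\|c_N\|_1$. Up to $O_L(\delta_t)$, this is the average of $|g_i|$ with weights $|c_i|/\|c_N\|_1$. These weights are at most $(d+1)|u_i^t|/M_t$. Jensen's inequality now gives

$$(\rho_t-a)^2\lesssim\frac{\big\langle|g|\,(|g|-a)^2\big\rangle}{a}+\delta_t^2\lesssim h_t. \tag{11}$$

Make the first time of $I$ a single point, and split the rest according to the $h_t$. Consider a resulting interval $J$ with $\sum_Jh_t\le\omega$. On $J$, the numbers $\lambda_t$ vary by $O_L(\omega)$, and $\rho_t=\lambda_t+O_L(\sqrt\omega)$. Each $\rho_t$ has denominator at most $QB$, so they all equal one number $\rho$. By (11), $a=\rho+O_L(\sqrt\omega)$ throughout $J$. This also forces $\rho\ge0$. There are three cases.

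*Case $\rho>1$.* Then $a\ge1+1/(2QB)$, so $M_t$ grows geometrically on $J$. Since $M_t\le F(u^0)$, the interval is short.

*Case $0<\rho\le1$.* Apply Lemma 8 with $w'=\hat w^t$, $w=\rho\hat w^{t-1}$, and $\delta=\delta_t$. For $i\in N$ take $\eta_i=|u_i^{t-1}|$ and $f_i=\rho s_i$. We have $Y/M_{t-1}=\rho e$ and

$$X/M_{t-1}=V+(a-\rho)^2+2\rho(a-b)\lesssim h_t .$$

Hence

$$\big\langle|g-\rho s|\big\rangle\lesssim h_t. \tag{12}$$

In particular $a-\rho=O_L(h_t)$. Since $1/a\lesssim1$, it follows that

$$\big\|u_N^t/M_t-u_N^{t-1}/M_{t-1}\big\|_1=\big\langle|g/a-s|\big\rangle\lesssim h_t .$$

So the normalized vector moves by only $O_L(\omega)$ during $J$. Let $i$ index its largest entry in absolute value just before $J$. This entry keeps its sign $s_i$ and has absolute value at least $1/(2d)$ throughout $J$. By (12), $\sum_J|g_i^t-\rho s_i|\lesssim\omega$. Also $\sum_J\delta_t\le\omega$. Thus $J$ is $(S\cup\{i\})$-frozen, with $f_i=\rho s_i$.

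*Case $\rho=0$.* Now each step multiplies $M_t$ by $O_L(\sqrt\omega)$. We show that some coordinate decays much more slowly. Let $\gamma=1/(2QB)$ and

$$\nu_t=\max\{|u_i^t|:i\in N,\ |g_i^t|\ge\gamma\}.$$

This number is positive because $t$ is not good.

Let $t-1$ and $t$ be in $J$, and let $i$ attain $\nu_{t-1}$. The decomposition of $w^{t-1}$ has a summand $\alpha c$ with $\alpha|c_i|\ge\nu_{t-1}/(d+1)$. For it,

$$\psi(c)=\sum_{j\in N}|c_j||g_j^{t-1}|+O_L(\omega)\ge\gamma-O_L(\omega)>0 .$$

As $\psi(c)$ is a multiple of $1/Q$, we get $\psi(c)\ge1/Q$. The inequality $g^t\cdot c\ge\phi(c)$ then gives $g_N^t\cdot c_N\ge1/(2Q)$. So some $j\in N$ with $c_j\ne0$ has $|g_j^t|\ge\gamma$. Consequently,

$$\nu_t\ge\gamma|u_j^{t-1}|\ge\gamma\alpha\ge\frac{\gamma\,\nu_{t-1}}{(d+1)B}.$$

For small $\omega$, the ratio $\nu_t/M_t$ at least doubles in every step. It never exceeds 1, so $J$ is short. The claim follows.

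**Step 4: counting.** If $S=\{0,\dots,d\}$, then every time in an $S$-frozen interval is good. Suppose that $[1,T]$ contains no good time. Step 2 and at most $d$ rounds of Step 3 split it into $2^{L^{O(1)}}$ short intervals.

The point $u^t$ minimizes a strictly convex quadratic function on the affine space defined by the vanished coordinates and by the hinges that are at their kinks. Cramer's rule gives $\mathrm{size}(u^t)\le(L+\mathrm{size}(u^{t-1}))^{O(1)}$. Hence $\mathrm{size}(u^t)\le L^{2^{O(t)}}$.

It follows that a short interval starting at $t_0$ ends before a tower of exponentials of constant height in $\max(t_0,L)$. Applying this to the $2^{L^{O(1)}}$ intervals in turn gives $T<\mathrm{tow}(2^{L^\kappa})$ for an absolute constant $\kappa$. □
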